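# A Short Proof of Concentration for the Rank Based Latent Correlation Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the latent Gaussian copula model, binary variables arise by thresholding a hidden continuous vector at unknown cutoffs. Fan, Liu, Ning and Zou estimated the latent correlation matrix by inverting a bridge function at Kendall's tau, and proved an exponential inequality for the largest entrywise error. Their guarantees for graph estimation and principal component analysis rest on this inequality. We give a short proof of it. Measured on the scale of marginal probabilities, the bridge function is globally Lipschitz in the cutoffs, so its slope is needed only at the true cutoffs. The accuracy of the estimated cutoffs and the regularity of the estimated inverse then play no role. The result is a single sub-Gaussian tail bound, valid for all sample sizes and deviations, which implies the original inequality with its original constants. The same argument covers mixed data.

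**Keyword:** Bridge function, Concentration inequality, Gaussian copula, Kendall's tau, Latent variable, Mixed data

## 1 Introduction

Many procedures for high dimensional data, such as the CLIME estimator of a precision matrix (Cai et al., 2011), only require an estimate of the correlation matrix with small entrywise error. For continuous data with a Gaussian copula, rank correlations supply such an estimate (Liu et al., 2012; Xue and Zou, 2012). Fan et al. (2014) extended this approach to binary and mixed data. Their main result, Theorem 3.1, shows that $n$ observations of $d$ dichotomized variables determine the latent correlations with uniform error of order $\sqrt{\log d/n}$. Their Theorem 6.1 and Corollary 6.1 treat mixed data. All such numbers refer to the arXiv version of April 2014.

The estimator first recovers the cutoffs through the normal quantile function $\Phi^{-1}$, and then inverts a bridge function that depends on these estimates. The original proof follows the same order. Besides Hoeffding's inequality, it uses

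1. a Lipschitz bound for $\Phi^{-1}$ on a compact interval;
2. an event confining the estimated cutoffs, and a bound on its probability;
3. a mean value expansion of the bridge function in the cutoffs;
4. a Lipschitz bound for the inverse bridge function, uniform over the possible values of the estimated cutoffs.

The method has been extended to ordinal data by Quan et al. (2018) and Feng and Ning (2019), and to truncated data by Yoon et al. (2020). The last paper is the closest simplification that we know. It shortens step 4 by a chain rule argument, and still deduces consistency from Lipschitz continuity of the inverse. The derivative needed in step 4 has a closed form (Plackett, 1954), which is used in related problems by Düker et al. (2023) and Cheng and Chen (2026). Both papers control the inverse uniformly over a neighborhood of the marginal parameters. Concentration results for likelihood based estimators appear in Göbler et al. (2024) and Lee and Gu (2026).

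In this paper we do not analyze the estimated inverse. The estimated bridge function is a covariance of two indicators whose probabilities are sample frequencies. It is therefore uniformly close to the true bridge function, even when an estimated cutoff is infinite. This removes steps 1 and 2, and replaces step 3 by the inequality $|\operatorname{cov}(I_A,I_B)|\le \mathbb P(A)$. In place of step 4 we need one lower bound for a nonrandom function. The theorem then follows from a single chain of inequalities, displayed in (10).

The tools are classical. The covariance bound is a form of the Lipschitz property of copulas (Nelsen, 2006), the derivative formula is Plackett's, and the chain is the usual argument for minimum distance estimators (Wolfowitz, 1957). The model, the estimator and the bridge functions for binary and mixed pairs are those of Fan et al. (2014). Our contribution is to combine these tools so that no localization is required. The only result quoted without proof is Hoeffding's inequality.

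Section 2 fixes the setting. Sections 3 and 4 state the results for binary and mixed data, and Section 5 discusses them. The appendix contains the proofs, with the whole proof of the main theorem in Sections A.1–A.3.

## 2 Background

### 2.1 Notation

Throughout, $n,d\ge2$ and $\|\mathbf A\|_{\max}=\max_{j,k}|A_{jk}|$. The standard normal density and distribution function are $\phi$ and $\Phi$, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. A standard bivariate normal pair with correlation $r$ has distribution function $\Phi_2(a,b;r)$ and, if $|r|<1$, density

$$
\phi_2(a,b;r)=\frac1{2\pi\sqrt{1-r^2}}\exp\Big\{-\frac{a^2-2rab+b^2}{2(1-r^2)}\Big\}.
$$

### 2.2 Latent Gaussian Copula Model

Let $\boldsymbol Z$ be a random vector and let $f_1,\dots,f_d$ be increasing functions such that the variables $U_j=f_j(Z_j)$ are jointly $N_d(0,\boldsymbol\Sigma)$, with $\Sigma_{jj}=1$. Each observed coordinate is either continuous, $X_j=Z_j$, or binary, $X_j=I(Z_j>C_j)$. In the binary case we put $\Delta_j=f_j(C_j)$. Then $X_j=I(U_j>\Delta_j)$ almost surely, and $\mu_j:=E(X_j)=1-\Phi(\Delta_j)$.

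From independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$ we form the means $\bar X_j$ of the binary coordinates and Kendall's tau,

$$
\widehat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(X_{ij}-X_{i'j})\operatorname{sign}(X_{ik}-X_{i'k}),\qquad \tau_{jk}=E(\widehat\tau_{jk}).
$$

### 2.3 Hoeffding's Inequality

Let $T$ be a U-statistic of order $m$ in $n$ i.i.d. observations, whose kernel takes values in an interval of length $c$. Hoeffding (1963, Section 5) proved that $\mathbb P(|T-ET|>x)\le2\exp(-2\lfloor n/m\rfloor x^2/c^2)$ for $x>0$. Take $(m,c)=(1,1)$ and $(m,c)=(2,2)$, and note that $\lfloor n/2\rfloor\ge n/4$. For every $\varepsilon>0$, this gives

$$
\mathbb P(|\bar X_j-\mu_j|>\varepsilon)\le2e^{-2n\varepsilon^2},\qquad
\mathbb P(|\widehat\tau_{jk}-\tau_{jk}|>4\varepsilon)\le2e^{-2n\varepsilon^2}. \tag{1}
$$

## 3 Latent Correlation Estimation for Binary Data

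### 3.1 Rank Based Estimator

Suppose that all coordinates are binary. For $r\in[-1,1]$ and $a,b\in[-\infty,\infty]$, the bridge function is

$$
F(r;a,b)=2\{\Phi_2(a,b;r)-\Phi(a)\Phi(b)\}=2\operatorname{cov}\{I(U>a),I(V>b)\}, \tag{2}
$$

where $V=rU+\sqrt{1-r^2}\,W$ and $U,W$ are independent standard normal variables. By bounded convergence, $F$ is continuous in $r\in[-1,1]$. A difference of binary variables equals its sign, so

$$
\tau_{jk}=2\operatorname{cov}(X_j,X_k)=F(\Sigma_{jk};\Delta_j,\Delta_k). \tag{3}
$$

**Definition 3.1.** Let $\widehat\Delta_j=\Phi^{-1}(1-\bar X_j)$. The symmetric matrix $\widehat{\mathbf R}$ has unit diagonal, and for $j<k$ its entry $\widehat R_{jk}$ is any measurable choice of a minimizer of

$$
|F(r;\widehat\Delta_j,\widehat\Delta_k)-\widehat\tau_{jk}|\quad\text{over } r\in[-1,1].
$$

This equals the estimator $F^{-1}(\widehat\tau_{jk};\widehat\Delta_j,\widehat\Delta_k)$ of Fan et al. (2014) whenever the latter exists. Some convention is needed otherwise, since $\widehat\tau_{jk}$ can fall outside the range of the estimated bridge function. We have used the one in Yoon et al. (2020, Remark 2).

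### 3.2 Theoretical Properties

We work under the two conditions of Fan et al. (2014).

(A1) For some $\delta\in(0,1]$, we have $|\Sigma_{jk}|\le1-\delta$ whenever $j\ne k$ are binary coordinates.

(A2) For some $M<\infty$, we have $|\Delta_j|\le M$ for every binary coordinate $j$.

Set

$$
K=1+M^2/\delta,\qquad L=\pi Ke^{K}.
$$

The first lemma controls a change of cutoffs and needs neither condition. The second shows that the true bridge function separates the true correlation from every other candidate.

**Lemma 3.1.** *For all $r\in[-1,1]$ and $a,b,a',b'\in[-\infty,\infty]$,*

$$
|F(r;a,b)-F(r;a',b')|\le2|\Phi(a)-\Phi(a')|+2|\Phi(b)-\Phi(b')|.
$$

**Lemma 3.2.** *If $|a|,|b|\le M$ and $|\rho|\le1-\delta$, then for all $r\in[-1,1]$,*

$$
|r-\rho|\le L\,|F(r;a,b)-F(\rho;a,b)|.
$$

Together with (1), these lemmas give the main result.

**Theorem 3.1.** *If (A1) and (A2) hold, then for every $t>0$,*

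$$
\mathbb P\big(\|\widehat{\mathbf R}-\boldsymbol\Sigma\|_{\max}>t\big)\le d(d+1)\exp\Big(-\frac{nt^2}{128L^2}\Big). \tag{4}
$$

*In particular, $\|\widehat{\mathbf R}-\boldsymbol\Sigma\|_{\max}\le24L\sqrt{\log d/n}$ with probability greater than $1-d^{-1}$.*

The original inequality follows, including its constants.

**Corollary 3.1.** *Assume (A1) and (A2). Let $L_1=1/\phi(2M)$, and let $L_2$ be the constant constructed in Appendix A.2 of Fan et al. (2014), or any number that is at least $L/2$. For every $t>0$,*

$$
\mathbb P\big(\|\widehat{\mathbf R}-\boldsymbol\Sigma\|_{\max}>t\big)\le
2d^2\exp\Big(-\frac{nt^2}{8L_2^2}\Big)+4d^2\exp\Big(-\frac{nt^2\pi}{16^2L_1^2L_2^2}\Big)+4d^2\exp\Big(-\frac{M^2n}{2L_1^2}\Big). \tag{5}
$$

*In fact, the middle term alone is an upper bound.*

## 4 Latent Correlation Estimation for Mixed Data

Now let the first $d_1$ coordinates be continuous and the remaining $d_2=d-d_1$ be binary. Binary pairs are treated as in Definition 3.1. For a continuous pair, $\widehat R_{jk}=\sin(\pi\widehat\tau_{jk}/2)$. If $j$ is binary and $k$ is continuous, $\widehat R_{jk}=\widehat R_{kj}$ minimizes $|H(r;\widehat\Delta_j)-\widehat\tau_{jk}|$ over $[-1,1]$, where

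$$
H(r;a)=4\Phi_2(a,0;r/\sqrt2)-2\Phi(a)=2F(r/\sqrt2;a,0). \tag{6}
$$

Conditions (A1) and (A2) still concern only the binary coordinates.

**Theorem 4.1.** *Under (A1) and (A2), both conclusions of Theorem 3.1 hold for mixed data. Moreover, if $d_1,d_2\ge1$ and $L_0=\pi e^{M^2}/\sqrt2$, then for every $t>0$,*

$$
\mathbb P\Big(\max_{k\le d_1<j}|\widehat R_{jk}-\Sigma_{jk}|>t\Big)\le4d_1d_2\exp\Big(-\frac{nt^2}{128L_0^2}\Big). \tag{7}
$$

The first assertion contains Corollary 6.1 of Fan et al. (2014). Their Theorem 6.1 involves an unspecified Lipschitz constant $L_3$ of $H^{-1}$, and (11) below shows that $L_3=4L_0$ is such a constant. With this choice, each of the first two terms in their bound is at least half the right side of (7). Hence that theorem follows as well.

## 5 Discussion

The results of Fan et al. (2014) on graph estimation and principal component analysis (their Theorems 4.1, 4.2, 5.1 and 5.2) are deterministic consequences of a bound on $\|\widehat{\mathbf R}-\boldsymbol\Sigma\|_{\max}$. Theorems 3.1 and 4.1 above supply this bound, and we leave those deductions unchanged. The last term of (5), which does not decrease with $t$, comes from confining the estimated cutoffs. It disappears along with that step.

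Lemma 3.2 requires only one of its two points to be away from $\pm1$. This matters because $F^{-1}$ is not Lipschitz on its whole domain: by (8) below, $\partial F/\partial r\to0$ as $r\to1$ when $a\ne b$. The derivative bound in the original proof covers $|r|\le1-\delta$, an interval that need not contain $\widehat R_{jk}$. An argument through the inverse must therefore confine $\widehat R_{jk}$ too, which Lemma 3.2 makes unnecessary. One could instead restrict Definition 3.1 to $|r|\le1-\delta$. Our proof then works with $L$ replaced by any Lipschitz constant $L_2$ of the restricted inverses for $|a|,|b|\le M$, and gives (5) for every such constant.

## A Appendix

### A.1 Proof of Lemma 3.1

*Proof.* Replacing $a$ by $a'$ in (2) changes $I(U>a)$ by $\pm I_A$, where $\mathbb P(A)=|\Phi(a)-\Phi(a')|$. For any event $B$,

$$
|\operatorname{cov}(I_A,I_B)|=\big|E[I_A\{I_B-\mathbb P(B)\}]\big|\le\mathbb P(A).
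$$

So $F$ changes by at most $2\mathbb P(A)$. Then replace $b$ by $b'$ in the same way. □

### A.2 Proof of Lemma 3.2

*Proof.* We first verify Plackett's formula. For $|u|<1$ and $s=\sqrt{1-u^2}$, conditioning on the first coordinate gives $\Phi_2(a,b;u)=\int_{-\infty}^a\phi(x)\Phi\{(b-ux)/s\}\,dx$. The $u$-derivative of the integrand is

$$
\phi_2(x,b;u)\,\frac{ub-x}{s^2}=\frac{\partial}{\partial x}\phi_2(x,b;u).
$$

Locally uniformly in $u$, this is dominated by a multiple of $(1+|x|)\phi(x)$. We may therefore differentiate under the integral, and obtain

$$
\frac{\partial F}{\partial u}(u;a,b)=2\phi_2(a,b;u)\ge\frac1\pi\exp\Big(-\frac{M^2}{1-|u|}\Big), \tag{8}
$$

where the inequality uses $a^2-2uab+b^2\le2M^2(1+|u|)$.

Put $u_\lambda=(1-\lambda)\rho+\lambda r$. For $0\le\lambda<1/K$ we have $1-|u_\lambda|\ge(1-\lambda)\delta>M^2/K$, so the derivative at $u_\lambda$ is at least $e^{-K}/\pi$. It is positive for the remaining $\lambda<1$. Hence

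$$
|F(r;a,b)-F(\rho;a,b)|=|r-\rho|\int_0^12\phi_2(a,b;u_\lambda)\,d\lambda\ge\frac{|r-\rho|}{\pi Ke^K}.\qquad\square
$$

### A.3 Proof of Theorem 3.1

*Proof.* By (1) and a union bound, outside an event of probability at most $d(d+1)e^{-2n\varepsilon^2}$ we have

$$
|\bar X_j-\mu_j|\le\varepsilon\ \text{ for all binary } j,\qquad|\widehat\tau_{jk}-\tau_{jk}|\le4\varepsilon\ \text{ for all } j<k. \tag{9}
$$

Assume (9) and fix $j<k$. Write $\rho=\Sigma_{jk}$, $\widehat\rho=\widehat R_{jk}$, $G=F(\cdot\,;\Delta_j,\Delta_k)$ and $\widehat G=F(\cdot\,;\widehat\Delta_j,\widehat\Delta_k)$. Since $\Phi(\widehat\Delta_j)-\Phi(\Delta_j)=\mu_j-\bar X_j$, Lemma 3.1 gives $|\widehat G-G|\le4\varepsilon$ on $[-1,1]$. By (3), the functions $\widehat G-\widehat\tau_{jk}$ and $G-G(\rho)$ then differ by at most $8\varepsilon$ everywhere. Lemma 3.2 and the minimizing property of $\widehat\rho$ yield

$$
\frac{|\widehat\rho-\rho|}{L}\le|G(\widehat\rho)-G(\rho)|\le|\widehat G(\widehat\rho)-\widehat\tau_{jk}|+8\varepsilon\le|\widehat G(\rho)-\widehat\tau_{jk}|+8\varepsilon\le16\varepsilon. \tag{10}
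$$

Taking $\varepsilon=t/(16L)$ proves (4). At $t=24L\sqrt{\log d/n}$, its right side is $(d+1)d^{-7/2}<d^{-1}$. □

### A.4 Proof of Corollary 3.1

*Proof.* Since $L_1^2\ge2\pi$, the middle term of (5) is at least $4d^2\exp\{-nt^2/(512L_2^2)\}$. This exceeds the right side of (4) whenever $L_2\ge L/2$.

It remains to check this condition for the constant of Fan et al. (2014). They define $L_2$ as the larger of two numbers, one of which is the number $L'$ given by

$$
\frac1{L'}=2\int_{M+1}^\infty\phi\Big(\frac{M+x}{\sqrt{2\delta-\delta^2}}\Big)\phi(x)\,dx.
$$

The first factor of the integrand is at most $(2\pi)^{-1/2}\exp\{-(2M+1)^2/(4\delta)\}$. Also, $\int_{M+1}^\infty\phi\le\phi(M+1)/(M+1)\le\phi(1)/(M+1)$. Using $\delta\le1$ and $(1+M)e^{M/\delta}\ge(1+M)(1+M/\delta)\ge K$, we get

$$
L_2\ge L'\ge\pi(1+M)\exp\Big(\frac{M^2}\delta+\frac M\delta+\frac34\Big)\ge\pi Ke^{K-1/4}>\frac L2.\qquad\square
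$$

### A.5 Proof of Theorem 4.1

*Proof.* Let primes denote an independent copy, and put $D_k=(U_k-U_k')/\sqrt2$. For a continuous coordinate $k$, the variable $\operatorname{sign}(X_k-X_k')$ equals $2I(D_k>0)-1$ almost surely and has mean zero. Assume (9). Binary pairs are covered by (10).

Let $j$ be binary and $k$ continuous. The standard normal variables $U_j$ and $D_k$ are jointly normal with correlation $\Sigma_{jk}/\sqrt2$. By exchangeability of the two copies,

$$
\tau_{jk}=2E\{X_j\operatorname{sign}(D_k)\}=4\operatorname{cov}\{I(U_j>\Delta_j),I(D_k>0)\}=H(\Sigma_{jk};\Delta_j).
$$

By (6), Lemma 3.1 and the identity in (8), for all $r\in[-1,1]$,

$$
|H(r;\widehat\Delta_j)-H(r;\Delta_j)|\le4\varepsilon,\qquad
\frac{\partial H}{\partial r}(r;\Delta_j)=2\sqrt2\,\phi_2(\Delta_j,0;r/\sqrt2)\ge\frac1{L_0}. \tag{11}
$$

Thus (10) applies with $H$ and $L_0$ in place of $F$ and $L$, and gives $|\widehat R_{jk}-\Sigma_{jk}|\le16L_0\varepsilon$. Over all such pairs, this uses only $d_2+d_1d_2\le2d_1d_2$ of the inequalities in (9). Taking $\varepsilon=t/(16L_0)$ in (1) proves (7).

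If both coordinates are continuous, integrating the identity in (8) from $0$ gives

$$
\tau_{jk}=4\operatorname{cov}\{I(D_j>0),I(D_k>0)\}=2F(\Sigma_{jk};0,0)=\frac2\pi\arcsin\Sigma_{jk}.
$$

Hence $|\widehat R_{jk}-\Sigma_{jk}|\le(\pi/2)|\widehat\tau_{jk}-\tau_{jk}|\le2\pi\varepsilon$.

Since $L\ge\max(L_0,\pi)$, the event (9) implies $\|\widehat{\mathbf R}-\boldsymbol\Sigma\|_{\max}\le16L\varepsilon$. The proof ends as in Section A.3. □
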